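\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\N}{\mathbb N}
\newcommand{\R}{\mathbb R}
\newcommand{\bb}{\mathfrak b}
\newcommand{\cc}{\mathfrak c}
\newcommand{\dd}{\mathfrak d}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Noncoercive Equilibrium Problems without Compactness at Infinity\\[4pt]
\large Examples in Nonseparable Spaces and Lower Bounds on the Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we ask whether the compactness condition $(K_\sigma)$ can be deleted from the necessary and sufficient condition of Fakhar, Hajisharifi and Soltani for the solvability of equilibrium problems. Let $\sigma$ be a Hausdorff locally convex topology, coarser than the norm topology, in which the unit ball is compact and sequentially compact. Then the deletion is possible exactly when every unbounded $\sigma$-closed convex set contains a ray. As the main result, we construct in ZFC such a topology, with the same convergent sequences as the weak topology, on every superreflexive Banach space of density $\cc=2^{\aleph_0}$ and on every Hilbert space of infinite dimension $\kappa=\kappa^{\aleph_0}$. Conversely, an infinite dimensional reflexive space of density $\kappa$ carries such a topology only if $\kappa$ is at least the bounding number $\bb$ and $\kappa^{\aleph_0}=\max\{\kappa,\cc\}$. Thus the result for Hilbert spaces is exact when $\kappa\geq\cc$.\\
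Finally, we apply these results to the minimization of quasi-convex $\sigma$-lower semicontinuous functions.
\end{abstract}

\section{Introduction}

Let $K$ be a nonempty subset of a real normed space $X$, and consider a bifunction $\psi:K\times K\to\R$. Following Blum and Oettli \cite{BO}, the associated equilibrium problem is
$$(EP)\quad\mbox{find}\quad\bar x\in K\quad\mbox{with}\quad\psi(\bar x,y)\geq0\quad\mbox{for all }y\in K,$$
and we write $S(\psi,K)$ for its solution set. When $K$ is unbounded, asymptotic analysis replaces coercivity by a condition on the directions at infinity. In infinite dimensions, the directions of an unbounded sequence may converge weakly to zero. For this reason, existence theorems add some form of compactness at infinity; for example, see \cite{AET,BBGT,FB,MM}.

Fakhar, Hajisharifi and Soltani work with a Hausdorff topology $\sigma$ coarser than the norm topology, a set $R^E_\sigma$ of critical directions, and a compactness condition $(K_\sigma)$; the definitions are in Section 2. They prove the following result.

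\begin{theorem}[{\cite[Corollary 3]{FHS}}]\label{source}
Let the closed unit ball of $X$ be $\sigma$-compact and sequentially $\sigma$-compact, and let $K$ be nonempty, $\sigma$-closed and convex. Suppose that $\psi$ vanishes on the diagonal, $-\psi$ is pseudomonotone, and every $\psi(\cdot,y)$ is quasi-concave and $\sigma$-upper semicontinuous. If $\psi$ satisfies $(K_\sigma)$, then
$$R^E_\sigma\subseteq\{0\}\iff S(\psi,K)\neq\emptyset\ \mbox{ and }\ (S(\psi,K))^\infty_\sigma=\{0\}.$$
\end{theorem}

In finite dimensions $(K_\sigma)$ always holds, and one might expect that it can be deleted in no other space. We show that this is false, because $\sigma$ is free. On every superreflexive space of density $\cc$, for instance $\ell_p(\R)$ with $1<p<\infty$, there is a locally convex $\sigma$ satisfying the above assumptions for which Theorem \ref{source} holds without $(K_\sigma)$. Moreover, $R^E_\sigma\subseteq\{0\}$ then forces $S(\psi,K)$ to be weakly compact. This topology agrees with the weak topology on bounded sets and has the same asymptotic cones and functions. It has fewer closed convex sets: among the norm-closed convex sets without lines, it keeps exactly the well-positioned sets of Adly, Ernst and Th\'era \cite{AET}.

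We also bound how far this improvement can go. No locally convex $\sigma$ as in Theorem \ref{source} allows it in an infinite dimensional separable space. A Hilbert space of dimension $\kappa\geq\cc$ has one that allows it if and only if $\kappa^{\aleph_0}=\kappa$.

The closest earlier work that we know concerns the separable quotient problem. By results of Saxon and Wilansky \cite{SW} and of \'Sliwa, a Banach space $E$ has an infinite dimensional separable quotient iff some unbounded sequence in $E^*$ is pointwise bounded on a dense subspace of $E$; see \cite[Theorems 6 and 8]{FKLS}. Infinite dimensional Banach spaces without such a quotient are now known to exist consistently \cite{OAI}, but they are never reflexive. We need a dense subspace $Z$ of the reflexive space $X^*$ with a stronger, one-sided property: no unbounded sequence in $X$ is pointwise bounded \emph{above} on a dense subset of $Z$. In particular, all dense subspaces of $Z$ are barrelled. For the possible dimensions of normed barrelled spaces, see \cite{BS,So}.

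The plan of the paper is the following. Section 2 collects definitions and known facts. In Section 3, we construct the topology. In Section 4, we derive the existence results for $(EP)$ and the lower bounds. In Section 5, we treat minimization problems and show by examples that the convexity and semicontinuity assumptions are needed.

\section{Preliminaries}

Throughout, $\N=\{1,2,\dots\}$, $B_X$ is the closed unit ball, $K_n:=K\cap nB_X$, and ``bounded'' refers to the norm. We call a topology $\sigma$ on $X$ \emph{admissible} if it is a Hausdorff locally convex vector topology, it is coarser than the norm topology, and $B_X$ is $\sigma$-compact and sequentially $\sigma$-compact. The space of $\sigma$-continuous linear functionals is denoted by $Z_\sigma\subseteq X^*$. We abbreviate lower and upper semicontinuous by lsc and usc. A bifunction $\varphi$ is pseudomonotone if $\varphi(x,y)\geq0$ implies $\varphi(y,x)\leq0$.

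\begin{definition}[\cite{FHS}]
For $C\subseteq X$, $f:K\to\R\cup\{+\infty\}$ and $\psi:K\times K\to\R$, put
\begin{align*}
C^\infty_\sigma&:=\{u\in X: x_k/t_k\xrightarrow{\sigma}u\mbox{ for some }x_k\in C\mbox{ and }t_k\to+\infty\},\\
f^{\sigma g}(u)&:=\inf\{\lambda\in\R:u\in[f\leq\lambda]^\infty_\sigma\},\\
R^E_\sigma&:=\{u\in K^\infty_\sigma:(-\psi(\cdot,y))^{\sigma g}(u)\leq0\mbox{ for all }y\in K\},
\end{align*}
where $[f\leq\lambda]:=\{x\in K:f(x)\leq\lambda\}$. Condition $(K_\sigma)$ requires the following. For each unbounded sequence $x_n\in S(\psi,K_n)$, there are a subsequence $(x_{n_k})$ and points $w_k\in K$ such that $\psi(x_{n_k},\cdot)\leq\psi(w_k,\cdot)$ on $K_{n_k}$ and $w_k/\|w_k\|$ $\sigma$-converges to a nonzero element of $K^\infty_\sigma$.
\end{definition}

If $\sigma$ is admissible, $C$ is $\sigma$-closed and convex, and $x\in C$, then
\begin{equation}\label{rec}
\begin{split}
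C^\infty_\sigma&=\{u:\ip zu\leq0\mbox{ for all }z\in Z_\sigma\mbox{ bounded above on }C\}\\
&=\{u:x+tu\in C\mbox{ for all }t\geq0\}.
\end{split}
\end{equation}
Indeed, the first set lies in the second by continuity, the second in the third by the separation theorem, and the third in the first by definition.

Besides the theorems of Ramsey, Milman and Eberlein--\v Smulian, we use the following facts.
\begin{itemize}
\item[(F1)] \cite{AL,Li} Every reflexive space admits a bounded linear injection into some $c_0(\Gamma)$. A nonseparable reflexive space has a projectional resolution of the identity. In particular, it is the closed span of a well-ordered family of closed subspaces of smaller density, such that nonzero vectors taken in increasing order from finitely many distinct members form a monotone basic sequence.
\item[(F2)] (Gurarii--James \cite{Ja}) If $X$ is superreflexive, then there are $1<p\leq q<\infty$ and $c\geq1$ such that $c^{-1}\|a\|_q\leq\|\sum a_ix_i\|\leq c\|a\|_p$ for every normalized basic sequence $(x_i)$ with basis constant at most $2$ and every finite scalar sequence $a$. Also, $X^*$ is superreflexive.
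\item[(F3)] \cite{BP} Every normalized weakly null sequence has a basic subsequence with basis constant at most $2$.
\end{itemize}

The cardinal $\bb$ is the least size of a family of functions $\N\to\N$ that is not eventually dominated by a single function. The cardinal $\dd$ is the least size of a family such that every function is eventually dominated by one of its members. One has $\aleph_1\leq\bb\leq\dd\leq\cc$, and Martin's axiom implies $\bb=\cc$; see \cite{Bl}. By definition, given fewer than $\dd$ functions, some function exceeds each of them at infinitely many points.

\section{A Topology with the Ray Property}

\begin{definition}
An admissible topology $\sigma$ has the \emph{ray property} if every unbounded $\sigma$-closed convex set $C$ contains a ray, that is, $C^\infty_\sigma\neq\{0\}$.
\end{definition}

In this section $X$ is infinite dimensional and superreflexive. For a normalized weakly null sequence $b=(b_n)$ in $X$, let
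$$Q(b):=\Big\{z\in X^*:\sum_n\max\{\ip z{b_n},0\}<\infty\Big\}.$$
We look for a norm-dense subspace $Z\subseteq X^*$ with the following property:
\begin{itemize}
\item[$(*)$] for every normalized weakly null sequence $b$ in $X$, the annihilator of $Z\cap Q(b)$ in $X$ is nonseparable.
\end{itemize}
The generators of $Z$ will be gliding hump series. The difficulty is to prevent the humps of different generators from cancelling in linear combinations. The first lemma is known (compare \cite{FGHZ}), and we include its short proof.

\begin{lemma}\label{gen}
There is a set $P\subseteq B_X\setminus\{0\}$ with dense span such that, for every $\delta>0$,
\begin{equation}\label{unif}
\sup_{y\in B_{X^*}}\big|\{e\in P:|\ip ye|>\delta\}\big|<\infty.
\end{equation}
\end{lemma}
\begin{proof}
Take $p$ and $c$ from (F2). By induction on density, every closed subspace $Y$ is the closed span of nonzero vectors $e_i$ with $\|\sum a_ie_i\|\leq\|a\|_p$ for all finitely supported $a$. For separable $Y$, choose them with $\sum\|e_i\|\leq1$. Otherwise take the union of such families for the subspaces in (F1), and divide by $c$. For $Y=X$, duality gives $\sum_i|\ip y{e_i}|^{p/(p-1)}\leq1$ on $B_{X^*}$, which implies (\ref{unif}).
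\end{proof}

Fix such a set $P$ for $X$ and such a set $P'$ for $X^*$. In a Hilbert space, let both be one orthonormal basis. For $m,n\in\N$, let $X[m,n]$ consist of those $x\in B_X$ for which
\begin{itemize}
\item $|\ip{e'}x|\leq1/m$ for all $e'\in P'$, and
\item $x$ is a finite combination $\sum_{e\in P}a_ee$ with $\sum|a_e|\leq n$.
\end{itemize}
Define $X^*[m,n]\subseteq B_{X^*}$ by exchanging $P$ and $P'$. These sets are convex and symmetric, and
\begin{equation}\label{orth}
|\ip yx|\leq\min\{1,\ n/m',\ n'/m\}\qquad(x\in X[m,n],\ y\in X^*[m',n']).
\end{equation}
Thus vectors on distant scales $[m,n]$ and $[m',n']$ hardly interact. The next lemma shows that $Q(b)$ can be tested on arbitrarily high scales.

\begin{lemma}\label{flat}
Let $b$ be a normalized weakly null sequence in $X$. For every $m\in\N$ there are $\rho(m)\in\N$, $x_m\in X[m,\rho(m)]$ and $y_m\in X^*[m,\rho(m)]$ such that $\ip{y_m}{x_m}\geq1/4$ and
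\begin{equation}\label{test}
\sup_m\,m\ip z{x_m}<\infty\qquad\mbox{for all }z\in Q(b).
\end{equation}
\end{lemma}
\begin{proof}
A summable perturbation of $b$ does not change $Q(b)$, and passing to a subsequence can only enlarge it. So we may assume that $b_n\in\spn P$ and, by (F3), that $b$ is basic with constant at most $2$. We may also assume that
\begin{equation}\label{two}
\sum_n|\ip{e'}{b_n}|\leq2\qquad(e'\in P').
\end{equation}
Indeed, each set $\{e'\in P':|\ip{e'}{b_i}|>2^{-i}\}$ is finite, so the $n$-th term of a subsequence can be chosen with $|\ip{e'}{b_n}|\leq2^{-n}$ on these sets for all $i<n$.

Fix $m$ and put $\delta=1/(4m)$. Let $k\in\N$ bound the supremum in (\ref{unif}), and put $\ell=4km$. For finite $s\subseteq\N$, write $v(s)=\sum_{n\in s}b_n$. By (F2), there is $N$ such that $\|v(s)\|\geq16\ell$ whenever $|s|=N$. For each such $s$, choose $y(s)\in B_{X^*}$ with $\ip{y(s)}{v(s)}=\|v(s)\|$. Choose also $e_1(s),\dots,e_k(s)\in P$ which include every $e\in P$ with $|\ip{y(s)}e|>\delta$.

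For $t=\{t_1<\dots<t_{N+\ell}\}$ and $0\leq h\leq\ell$, consider the window $t^h=\{t_{h+1},\dots,t_{h+N}\}$. By Ramsey's theorem, there is an infinite $M\subseteq\N$ such that
$$\Theta=\{(r,d):1\leq r\leq k,\ 1\leq d\leq\ell,\ e_r(t^0)=e_r(t^d)\}$$
is the same for all $t\subseteq M$. For each $r$ there are two cases.
\begin{itemize}
\item If $(r,d)\in\Theta$ for some $d$, then $e_r$ is constant on the $N$-element subsets of $M$. To see this, continue two such sets by a common tail of $M$, and shift by $d$ repeatedly until the two windows coincide.
\item Otherwise $e_r(t^1),\dots,e_r(t^\ell)$ are distinct for every $t\subseteq M$, because any two windows $t^h,t^{h+d}$ are the windows $\tilde t^{\,0},\tilde t^{\,d}$ of another set $\tilde t\subseteq M$.
\end{itemize}
Let $P_0$ be the finite set of constant values from the first case. For $t\subseteq M$, put
$$\bar y(t)=\frac1\ell\sum_{h=1}^\ell y(t^h),\qquad x(t)=\frac{v(t^0)}{\|v(t^0)\|}.$$
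For $e\in P\setminus P_0$ we have $|\ip{\bar y(t)}e|\leq\delta+k/\ell=2\delta$. Since $\|v(t^h)-v(t^0)\|\leq2\ell$, we have $\ip{y(t^h)}{v(t^0)}\geq\|v(t^0)\|-4\ell$, and so $\ip{\bar y(t)}{x(t)}\geq3/4$.

Take an infinite sequence of disjoint sets $t\subseteq M$ along which, for each $e\in P_0$, the numbers $\ip{\bar y(t)}e$ differ by at most $4\delta$. Along this sequence $x(t)\to0$ weakly. Hence it contains $t',t$ with $|\ip{\bar y(t')}{x(t)}|<1/4$. The vector $y=(\bar y(t)-\bar y(t'))/2\in B_{X^*}$ satisfies $|\ip ye|\leq1/(2m)$ for all $e\in P$, and $\ip y{x(t)}>1/4$.

Let $x_m=x(t)$, and let $y_m\in B_{X^*}\cap\spn P'$ be close enough to $y$. By (\ref{two}) and $\|v(t^0)\|\geq2m$, we have $|\ip{e'}{x_m}|\leq1/m$ on $P'$, so any large $\rho(m)$ works. Finally, $m\ip z{x_m}\leq\sum_n\max\{\ip z{b_n},0\}$, which gives (\ref{test}).
\end{proof}

We now distribute scales among continuum many series. The lengths of the scales are prescribed by arbitrary functions $g_s$.

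\begin{lemma}\label{scales}
Let $|\Lambda|\leq\cc$, and let $g_s:\N\to\N$ be given for $s\in\Lambda$. For every $s$ there are integers $m_s(j)\geq4^j$ and $n_s(j)\geq g_s(m_s(j))$ $(j\in\N)$, and pairwise disjoint sets $L_{s,k}\subseteq\{k,k+1,\dots\}$ $(k\in\N)$ with union $L_s$, such that the following holds. If $T\subseteq\Lambda$ is finite, $s\in T$ and $k\in\N$, then infinitely many $j\in L_{s,k}$ satisfy
\begin{itemize}
\item[(i)] $j\notin L_r$ for all $r\in T\setminus\{s\}$;
\item[(ii)] for all $r\in T$ and all $l\leq2j$ with $l\neq j$, either $4^jn_r(l)\leq m_s(j)$ or $4^jn_s(j)\leq m_r(l)$.
\end{itemize}
\end{lemma}
\begin{proof}
Split $\N$ into consecutive intervals $J_1,J_2,\dots$ with $|J_i|=i2^i$; thus $\min J_i\geq i$. Write the elements of $J_i$ as $j(t,k)$, where $t\in\{0,1\}^i$ and $1\leq k\leq i$. Regard $\Lambda$ as a subset of $\{0,1\}^\N$, and put $L_{s,k}=\{j(s|_i,k):i\geq k\}$. Then (i) holds for all large $j\in L_{s,k}$.

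Choose strictly increasing functions $G_\xi:\N\to\N$, $\xi<\dd$, such that every function $\N\to\N$ is everywhere below one of them. (Add constants to an eventually dominating family.) We shall define sequences $m_\xi$ and $n_\xi=G_\xi\circ m_\xi$ with
\begin{equation}\label{growth}
m_\xi(1)\geq4,\qquad m_\xi(j+1)\geq4^{j+1}n_\xi(j).
\end{equation}
Such sequences are increasing, $m_\xi(j)\geq4^j$, and $m_\xi(j)/4^j\to\infty$. For a finite set $F$ of indices with $\xi\notin F$, let $N(\xi,F)$ be the set of $i\in\N$ such that
$$4^jn_\zeta(l)\leq m_\xi(j)\ \mbox{ or }\ 4^jn_\xi(j)\leq m_\zeta(l)\qquad\mbox{for all }j\in J_i,\ \zeta\in F,\ l\leq2j.$$
By transfinite induction, we make all these sets infinite.

Suppose that this has been done for the indices below $\eta<\dd$. Consider a pair $(\xi,F)$ involving only such indices. For $a\in\N$, choose $i(a)\in N(\xi,F)$ so large that $i(a)\geq a$ and
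$$m_\xi(j)\geq4^jG_\eta(a)\qquad(j\in J_{i(a)}).$$
Then choose a strictly increasing $H=H_{\xi,F}:\N\to\N$ with $H(a)\geq4^jn_\xi(j)$ for all $j\in J_{i(a)}$. Let $H^l$ denote its $l$-th iterate, and consider all functions
$$l\mapsto H_{\xi,F}^l(a)\quad(a\in\N),\qquad\quad i\mapsto\max\{4^jn_\zeta(2j):j\in J_i,\ \zeta\in F\}\quad(F\neq\emptyset),$$
with indices below $\eta$. There are at most $\max\{|\eta|,\aleph_0\}<\dd$ of them. So we can choose $m_\eta$ satisfying (\ref{growth}) and exceeding each of them at infinitely many points.

If $m_\eta$ exceeds a function of the second kind at $i$, then $i\in N(\eta,F)$ by monotonicity. Hence $N(\eta,F)$ is infinite.

Next, fix $(\xi,F)$ as above. We have $m_\eta(l+1)>H(m_\eta(l))$ for infinitely many $l$. Otherwise there would be $l_0$ with $m_\eta(l)\leq H^l(m_\eta(l_0))$ for all $l\geq l_0$, against the choice of $m_\eta$. For such an $l$, put $a=m_\eta(l)$. Every $j\in J_{i(a)}$ satisfies
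$$4^jn_\eta(l)\leq m_\xi(j)\quad\mbox{and}\quad4^jn_\xi(j)\leq m_\eta(l+1).$$
By monotonicity, $i(a)\in N(\xi,F\cup\{\eta\})$. Since $i(a)\geq a$, this set is infinite. The induction is complete.

For $s\in\Lambda$, choose $\xi(s)$ with $g_s\leq G_{\xi(s)}$, and put $m_s=m_{\xi(s)}$ and $n_s=n_{\xi(s)}$. If $\xi(r)=\xi(s)$, then (ii) follows from (\ref{growth}). For the remaining $r\in T$, it holds at $j=j(s|_i,k)$ whenever $i\geq k$ belongs to $N(\xi(s),\xi(T)\setminus\{\xi(s)\})$.
\end{proof}

Given these data, call a representation
$$z_s=d_s+\sum_{j\in L_s}2^{-j}a_{s,j}$$
an \emph{$s$-series} if $d_s\in\spn P'$ and $a_{s,j}\in c\,X^*[m_s(j),n_s(j)]$ for some $c>0$ independent of $j$. A linear combination of $s$-series, taken term by term, is again an $s$-series.

\begin{lemma}\label{isolate}
Let $z=\sum_{r\in T}z_r$, where $T\subseteq\Lambda$ is finite and each $z_r$ is an $r$-series. Let $s\in T$ and $k\in\N$. Then there is a constant $M$ such that, for infinitely many $j\in L_{s,k}$,
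$$\big|2^j\ip zx-\ip{a_{s,j}}x\big|\leq M2^{-j}\qquad\mbox{for all }x\in X[m_s(j),n_s(j)].$$
\end{lemma}
\begin{proof}
Take $j$ as in Lemma \ref{scales}, and a constant $c$ common to the series. We have $\ip{d_r}x=O(1/m_s(j))=O(4^{-j})$, uniformly in $x$. In each series, the terms with $l\leq2j$ and $l\neq j$ contribute at most $c4^{-j}$ in absolute value, by (ii) and (\ref{orth}). The terms with $l>2j$ contribute at most $c\sum_{l>2j}2^{-l}=c4^{-j}$. By (i), the only term with $l=j$ is $2^{-j}a_{s,j}$.
\end{proof}

In density $\cc$, we can give every weakly null sequence its own coordinates and every generator its own label $s$.

\begin{proposition}\label{super}
If $X$ is superreflexive of density $\cc$, then $X^*$ has a dense subspace with property $(*)$.
\end{proposition}
\begin{proof}
We have $|X|=|X^*|=|P|=\cc$, and there are $\cc$ normalized weakly null sequences. Choose a map $e\mapsto b^e$ from $P$ onto the set of these sequences, with all fibres uncountable. Let $x^e_m$, $y^e_m$ and $\rho_e$ be given by Lemma \ref{flat} for $b^e$. For $y\in X^*$, the set $\supp y:=\{e\in P:\ip ye\neq0\}$ is countable by (\ref{unif}).

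Let $\Lambda=P'\times\N$. For $s=(e',q)\in\Lambda$, choose a nonempty countable set $I_s\subseteq P$ that contains $\supp e'$ and contains $\supp y^e_m$ for all $e\in I_s$ and $m\in\N$. List $I_s\times\{-1,1\}$ as $(e_k,\varepsilon_k)_{k\in\N}$, and put $g_s(m)=\max_{k\leq m}\rho_{e_k}(m)$. Apply Lemma \ref{scales} and define
$$z_s=e'+\frac1q\sum_{k}\sum_{j\in L_{s,k}}2^{-j}\varepsilon_k\,y^{e_k}_{m_s(j)}.$$
For $j\in L_{s,k}$ we have $k\leq j\leq m_s(j)$, so $\rho_{e_k}(m_s(j))\leq n_s(j)$. Hence $z_s$ is an $s$-series. Also $\supp z_s\subseteq I_s$ and $\|z_s-e'\|\leq1/q$. Therefore $Z=\spn\{z_s:s\in\Lambda\}$ is dense.

Let $z=\sum_{r\in T}c_rz_r\in Z$ and $e\in P$ satisfy $\ip ze\neq0$. Then $e\in I_s$ for some $s=(e',q)\in T$ with $c_s\neq0$. Choose $k$ with $(e_k,\varepsilon_k)=(e,\sgn c_s)$ in the list of $s$. By Lemma \ref{isolate}, for infinitely many $j$,
$$2^j\ip z{x^e_{m_s(j)}}\geq\frac{|c_s|}{4q}-M2^{-j}.$$
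Since $m_s(j)\geq4^j$, (\ref{test}) shows that $z\notin Q(b^e)$.

Thus every $e$ with $b^e=b$ annihilates $Z\cap Q(b)$, and there are uncountably many such $e$. A separable subspace contains only countably many elements of $P$, because countably many functionals separate its points. This proves $(*)$.
\end{proof}

In larger spaces, there are more than $\cc$ generators, and many must share a label. For Hilbert spaces we overcome this by making the humps of a generator depend asymptotically linearly on its own coordinates.

\begin{proposition}\label{hilbert}
If $X=\ell_2(\Gamma)$ and $\kappa=|\Gamma|$ is infinite with $\kappa^{\aleph_0}=\kappa$, then $X^*=X$ has a dense subspace with property $(*)$.
\end{proposition}
\begin{proof}
Let $P=P'=\{e_\gamma:\gamma\in\Gamma\}$ be the unit vector basis. Then $X[m,n]$ consists of the finitely supported $x$ with $\|x\|\leq1$, $\|x\|_\infty\leq1/m$ and $\|x\|_1\leq n$.

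\emph{Step 1.} Call a sequence $w=(w_m)$ of finitely supported vectors of $B_X$ \emph{flat} if $\|w_m\|_\infty\leq m^{-2}$ for all $m$ and $\|w_m\|\not\to0$. Let $W$ be a maximal family of flat sequences such that $\ip{w_m}{w'_m}\to0$ for distinct $w,w'\in W$. We claim that for every flat $v$ there are an infinite $B\subseteq\N$ and a nonzero $u\in\ell_2(W)$ with
\begin{equation}\label{coef}
\lim_{m\in B}\ip{w_m}{v_m}=u(w)\qquad\mbox{for all }w\in W.
\end{equation}
Put $B_0=\N$. Given $w^1,\dots,w^n$ and $B_n$, let $\beta_n$ be the supremum of $\limsup_{m\in B_n}|\ip{w_m}{v_m}|$ over the other $w\in W$. Maximality gives $\beta_0>0$. If $\beta_n=0$, stop and take $B=B_n$. Otherwise choose a new $w^{n+1}$ and an infinite $B_{n+1}\subseteq B_n$ along which $\ip{w^{n+1}_m}{v_m}$ tends to some $u_{n+1}$ with $|u_{n+1}|\geq\beta_n/2$. We have
$$\sum_{i\leq n}u_i^2=\lim_{m\in B_n}\Big\langle\sum_{i\leq n}u_iw^i_m,v_m\Big\rangle\leq\Big(\sum_{i\leq n}u_i^2\Big)^{1/2}.$$
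So $\sum u_i^2\leq1$, and $\beta_n\to0$ if the process does not stop. In that case, take an infinite $B$ with every $B\setminus B_n$ finite. Then (\ref{coef}) holds with $u(w^i)=u_i$ and $u=0$ elsewhere.

\emph{Step 2.} Since $\kappa^{\aleph_0}=\kappa$, there is an injection $(A,w)\mapsto\iota(A,w)\in\Gamma$, defined for infinite $A\subseteq\N$ and $w\in W$. For $z\in X$, define $z^A\in\ell_2(W)$ by $z^A(w)=z(\iota(A,w))$. Write $A(a)$ for the least element of $A$ greater than $a$.

For each $\gamma\in\Gamma$, we make the following choices.
\begin{itemize}
\item A countable set $I_\gamma\ni\gamma$ such that $\iota(A,w)\in I_\gamma$ implies $\supp w_m\subseteq I_\gamma$ for all $m$. Let $W_\gamma$ be the set of $w$ such that $\iota(A,w)\in I_\gamma$ for some $A$.
\item A list $(A_k,\varepsilon_k)_{k\in\N}$ of infinite sets and signs, which contains $(A,1)$ and $(A,-1)$ whenever $\iota(A,w)\in I_\gamma$ for some $w$.
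\item Finite sets $W_{\gamma,m}$, possibly empty, increasing to $W_\gamma$, such that $|W_{\gamma,m}|\leq m$ and the operators
$$U_m:\ell_2(W)\to X,\qquad U_mc=\sum_{w\in W_{\gamma,m}}c(w)w_m,$$
have norm at most $2$. For a fixed finite index set, the upper limit of these norms is at most $1$, so it suffices to let the sets grow slowly.
\end{itemize}
Then $\|U_mc\|_\infty\leq\|c\|/m$ and $\|U_mc\|_1\leq\tau(m)\|c\|$ for some $\tau(m)\in\N$. Put
$$g(a)=\max_{k\leq a}\max\{A_k(A_k(a)),\ \tau(A_k(a))\}.$$
The \emph{label} of $\gamma$ is the pair $s=(g,(A_k,\varepsilon_k)_k)$. There are at most $\cc$ labels. Apply Lemma \ref{scales} to them, with $g_s=g$.

For $\gamma$ with label $s$ and for an integer $q\geq3$, define
$$z_{\gamma,q}=e_\gamma+\sum_{j\in L_s}2^{-j}a_j$$
recursively. Put $a_j=0$ for $j<q$. For $j\geq q$ in $L_{s,k}$, let $p_j=e_\gamma+\sum_{l\in L_s,\,l<j}2^{-l}a_l$ and
$$a_j=\varepsilon_kU_m(p_j^{A_k}),\qquad\mbox{where }m=A_k(m_s(j)).$$
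By induction, $\|p_j-e_\gamma\|\leq2^{3-q}\leq1$ and $\|a_j\|\leq4$. The bounds on $U_m$ and the choice of $g$ give $a_j\in4X[m_s(j),n_s(j)]$. Thus $z_{\gamma,q}$ is an $s$-series supported in $I_\gamma$, and $\|z_{\gamma,q}-e_\gamma\|\leq2^{3-q}$. The span $Z$ of all $z_{\gamma,q}$ is therefore dense.

\emph{Step 3.} Let $b$ be normalized and weakly null. With $x_m$ from Lemma \ref{flat}, the sequence $v_m=x_{m^2}$ is flat. Take $B$ and $u$ as in (\ref{coef}), and thin out $B$ so that $\|v_m\|_1\leq m'$ whenever $m<m'$ are in $B$. The vectors
$$u_A=\sum_{w\in W}u(w)e_{\iota(A,w)}\qquad(A\subseteq B\mbox{ infinite})$$
are nonzero and pairwise orthogonal, and $\ip z{u_A}=\ip{z^A}u$. There are $\cc$ of them. So it suffices to prove that $z\in Z$ and $\ip z{u_A}\neq0$ imply $z\notin Q(b)$.

Group the generators occurring in $z$ by their labels. This gives $z=\sum_{r\in T}z_r$, where $z_r$ is an $r$-series. Choose $s$ with $\beta:=\ip{z_s}{u_A}\neq0$. Some generator with label $s$ has a nonzero coordinate $\iota(A,w)$. Hence the list in $s$ contains $(A_k,\varepsilon_k)=(A,\sgn\beta)$ for some $k$.

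For $j\in L_{s,k}$, write $m=A(m_s(j))$. Then $v_m\in X[m_s(j),n_s(j)]$, because $\|v_m\|_1\leq A(m)\leq g_s(m_s(j))$.

Consider any generator $z_{\gamma,q}$ with label $s$. The functionals $c\mapsto\ip{U_mc}{v_m}$ have norm at most $2$. By (\ref{coef}), they converge along $A$ to $\ip\cdot u$ pointwise on $\ell_2(W_\gamma)$. Also $p_j^A\to z_{\gamma,q}^A$ in $\ell_2(W_\gamma)$. Hence $\ip{a_j}{v_m}\to\varepsilon_k\ip{z_{\gamma,q}}{u_A}$ as $j\to\infty$ in $L_{s,k}$.

By linearity, the terms of $z_s$ satisfy $\ip{a_{s,j}}{v_m}\to|\beta|$. By Lemma \ref{isolate}, $2^j\ip z{v_m}\to|\beta|>0$ along an infinite set of $j$. Since $m\geq4^j$, the numbers $m^2\ip z{x_{m^2}}$ are not bounded above. By (\ref{test}), $z\notin Q(b)$.
\end{proof}

We arrive at the main result.

\begin{theorem}\label{main}
Let $X$ be a superreflexive Banach space of density $\cc$, or a Hilbert space of infinite dimension $\kappa=\kappa^{\aleph_0}$. Then $X$ has an admissible topology $\sigma$ with the following properties.
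\begin{itemize}
\item[(i)] If a $\sigma$-closed convex set $C$ contains a sequence with $\|x_n\|\to\infty$ and $x_n/\|x_n\|\to0$ weakly, then $C^\infty_\sigma$ contains a nonseparable linear subspace.
\item[(ii)] $\sigma$ has the ray property.
\item[(iii)] $\sigma$ and the weak topology agree on bounded sets and have the same convergent sequences. Hence they define the same asymptotic cones, the same functions $f^{\sigma g}$ and the same sets $R^E_\sigma$.
\end{itemize}
\end{theorem}
\begin{proof}
Let $Z$ be given by Proposition \ref{super} or \ref{hilbert}, and put $\sigma=\sigma(X,Z)$. Then $Z_\sigma=Z$. Since $Z$ is dense, $\sigma$ is Hausdorff and agrees with the weak topology on bounded sets. By reflexivity, it is admissible.

(i) We may assume that $\|x_n\|\geq2^n$. Put $b_n=x_n/\|x_n\|$. Every $z\in Z$ that is bounded above on $C$ lies in $Q(b)$. By (\ref{rec}), $C^\infty_\sigma$ contains the annihilator of $Z\cap Q(b)$, which is nonseparable by $(*)$.

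(ii) If $C$ is unbounded, choose $x_n\in C$ such that $\|x_n\|\to\infty$ and $x_n/\|x_n\|$ converges weakly to some $d$. Then $d\in C^\infty_\sigma$. If $d=0$, apply (i).

(iii) Every $z\in Z$ is bounded on the $\sigma$-closed convex hull of a $\sigma$-convergent sequence. By (\ref{rec}), the asymptotic cone of this hull is $\{0\}$. By (ii), the sequence is bounded, so it converges weakly to the same limit. The converse is clear.
\end{proof}

The next proposition describes what is lost in passing from the weak topology to $\sigma$. The barrier cone of $C$ is the set of all $z\in X^*$ that are bounded above on $C$. In a reflexive space, the closed convex sets whose barrier cone has nonempty interior are the well-positioned sets of \cite{AET}.

\begin{proposition}\label{wp}
Let $\sigma$ be as in Theorem \ref{main}, and let $C$ be a nonempty norm-closed convex set containing no line. Then $C$ is $\sigma$-closed iff its barrier cone has nonempty interior.
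\end{proposition}
\begin{proof}
Let $z_1$ be an interior point of the barrier cone, let $h$ be the support function of $C$, and let $x\notin C$. Choose $z_0\in X^*$ with $\ip{z_0}x>h(z_0)$. For small $\varepsilon>0$, the same inequality holds at the interior point $z_0+\varepsilon z_1$, where the lsc convex function $h$ is continuous. By density, it holds at some $z\in Z_\sigma$. So $C$ is $\sigma$-closed.

Conversely, let $C$ be $\sigma$-closed. We may assume that it is unbounded. Let $D$ be the set of $d$ such that $(d,0)$ is in the weak closure of $\{(x/\|x\|,1/\|x\|):x\in C,\ \|x\|\geq1\}$. This set is weakly compact. By the Eberlein--\v Smulian theorem, its elements are the weak limits of sequences $x_n/\|x_n\|$ with $x_n\in C$ and $\|x_n\|\to\infty$. Since $C^\infty_\sigma$ contains no line, Theorem \ref{main}(i) gives $D\subseteq C^\infty_\sigma\setminus\{0\}$, and $0$ is an extreme point of $C^\infty_\sigma$. By Milman's theorem, $0$ is not in the closed convex hull of $D$. Choose $z\in X^*$ with $z\leq-2$ on $D$. Then $\ip zx\leq-\|x\|$ for all $x\in C$ of large norm, so $z+B_{X^*}$ lies in the barrier cone.
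\end{proof}

\section{Existence Results}

In this section, $X$ is again an arbitrary normed space. We first show that the ray property is exactly what is needed to delete $(K_\sigma)$.

\begin{lemma}\label{chain}
Let $\sigma$ be admissible, let $C_1\supseteq C_2\supseteq\cdots$ be nonempty $\sigma$-closed convex sets, and put $R=\bigcap_n(C_n)^\infty_\sigma$.
\begin{itemize}
\item[(i)] If $x_n\in C_n$ for all $n$, and $C$ is the $\sigma$-closed convex hull of $(x_n)$, then $C^\infty_\sigma\subseteq R$.
\item[(ii)] If $\bigcap_nC_n\neq\emptyset$, then its asymptotic cone is $R$.
\item[(iii)] If $\sigma$ has the ray property, then $R=\{0\}$ iff $\bigcap_nC_n$ is nonempty and bounded.
\end{itemize}
\end{lemma}
\begin{proof}
A functional in $Z_\sigma$ that is bounded above on some $C_k$ is bounded above on $(x_n)$, hence on $C$. So (i) follows from (\ref{rec}), as does (ii). In (iii), the ``if'' part follows from (ii). Let $R=\{0\}$. If all $C_n$ were unbounded, we could choose $x_n\in C_n$ with $\|x_n\|\geq n$, and (i) would contradict the ray property. So some $C_n$ is bounded, hence $\sigma$-compact, and the intersection is nonempty.
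\end{proof}

\begin{lemma}\label{bad}
Let $\sigma$ be admissible without the ray property. Then there is a quasi-convex $\sigma$-lsc function $f:X\to(0,1]$ with $\inf f=0$ and $f^{\sigma g}(u)=1$ for all $u\neq0$.
\end{lemma}
\begin{proof}
Take an unbounded $\sigma$-closed convex set $C$ with $0\in C$ and $C^\infty_\sigma=\{0\}$. If $\|a\|>n$, then $a+\varepsilon C$ misses $nB_X$ for all small $\varepsilon>0$. Otherwise there are $c_i\in C$ with $a+c_i/i\in nB_X$. A subsequence $\sigma$-converges to some $a'\in nB_X$, and then $0\neq a'-a\in C^\infty_\sigma$.

Put $a_0=0$ and $\varepsilon_0=1$. Inductively, choose $a_n\in a_{n-1}+\frac12\varepsilon_{n-1}C$ with $\|a_n\|>n$, and then $0<\varepsilon_n\leq\frac12\varepsilon_{n-1}$ such that $C_n=a_n+\varepsilon_nC$ misses $nB_X$. By convexity, the sets $C_n$ decrease. Their intersection is empty, and their asymptotic cones are $\{0\}$. Define $f=1$ outside $C_1$ and $f=2^{-n}$ on $C_n\setminus C_{n+1}$. The sublevel sets of $f$ are $\emptyset$, $X$ and the sets $C_n$, so $f$ is as required.
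\end{proof}

We say that $(K,\psi)$ satisfies condition $(A)$ if $K$ is nonempty, $\sigma$-closed and convex, every $\psi(\cdot,y)$ is quasi-concave and $\sigma$-usc, and $S(\psi,K_n)\neq\emptyset$ for all large $n$.

\begin{theorem}\label{equiv}
For an admissible topology $\sigma$, the following are equivalent.
\begin{itemize}
\item[(a)] $\sigma$ has the ray property.
\item[(b)] For every $(K,\psi)$ satisfying $(A)$, $R^E_\sigma\subseteq\{0\}$ iff $S(\psi,K)$ is nonempty and bounded.
\item[(c)] Theorem \ref{source} remains true for $(X,\sigma)$ when $(K_\sigma)$ is deleted.
\end{itemize}
\end{theorem}
\begin{proof}
Under $(A)$, the sets
$$C_n=\{x\in K:\psi(x,y)\geq0\mbox{ for all }y\in K_n\}$$
are $\sigma$-closed, convex and decreasing, with intersection $S(\psi,K)$. They are nonempty, because $S(\psi,K_n)\subseteq C_n$. Moreover,
\begin{equation}\label{RE}
R^E_\sigma=\bigcap_n(C_n)^\infty_\sigma.
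\end{equation}
The inclusion $\supseteq$ holds since $C_n\subseteq[-\psi(\cdot,y)\leq0]$ for $y\in K_n$. For the other inclusion, let $u\in R^E_\sigma$, $x\in C_n$ and $t\geq0$. By (\ref{rec}), $x+tu$ lies in $K$ and in $[-\psi(\cdot,y)\leq\varepsilon]$ for all $y\in K_n$ and $\varepsilon>0$. Hence $x+tu\in C_n$.

(a)$\Rightarrow$(b) follows from (\ref{RE}) and Lemma \ref{chain}(iii).

(b)$\Rightarrow$(c). The remaining hypotheses of Theorem \ref{source} imply $(A)$, by the argument of \cite[Corollary 1(v)]{FHS}. Namely, suppose that $x$ is a convex combination of points $y_i\in K_n$ with $\psi(x,y_i)<0$ for all $i$. Pseudomonotonicity gives $\psi(y_i,x)>0$, and quasi-concavity then gives $\psi(x,x)>0$, which is false. So Fan's lemma \cite{Fan} yields $S(\psi,K_n)\neq\emptyset$ whenever $K_n\neq\emptyset$. Now (b) gives the implication $\Rightarrow$ of Theorem \ref{source}. The reverse implication follows from (\ref{RE}) and Lemma \ref{chain}(ii).

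(c)$\Rightarrow$(a). If (a) fails, take $f$ from Lemma \ref{bad}, $K=X$ and $\psi(x,y)=f(y)-f(x)$. All hypotheses of Theorem \ref{source} other than $(K_\sigma)$ hold. For $u\neq0$ and $f(y)<1$, we have $(-\psi(\cdot,y))^{\sigma g}(u)=1-f(y)>0$. Thus $R^E_\sigma\subseteq\{0\}$, whereas $S(\psi,K)=\emptyset$.
\end{proof}

\begin{corollary}
Let $(X,\sigma)$ be as in Theorem \ref{main}, and let $(K,\psi)$ satisfy $(A)$. Then $R^E_\sigma\subseteq\{0\}$ iff $S(\psi,K)$ is nonempty and weakly compact. Moreover, $\psi$ satisfies $(K_\sigma)$ whenever $R^E_\sigma$ contains no nonseparable linear subspace.
\end{corollary}
\begin{proof}
The first claim is Theorem \ref{equiv}(b), because $S(\psi,K)$ is weakly closed. Let $x_n\in S(\psi,K_n)$ be unbounded. Choose a subsequence with $\|x_{n_k}\|\to\infty$ and $x_{n_k}/\|x_{n_k}\|\to d$ weakly. If $d=0$, then $R^E_\sigma$ contains a nonseparable subspace, by Theorem \ref{main}(i), Lemma \ref{chain}(i) and (\ref{RE}). Otherwise take $w_k=x_{n_k}$.
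\end{proof}

We turn to the lower bounds. The first part adapts the argument by which Banach spaces of density less than $\bb$ have separable quotients. That result is due to Saxon and S\'anchez Ruiz \cite{SS}, and we follow the proof in \cite[Corollary 11]{FKLS}.

\begin{theorem}\label{lower}
Let $X$ be infinite dimensional, and let $\sigma$ be admissible with the ray property.
\begin{itemize}
\item[(i)] If $D\subseteq Z_\sigma$ separates the points of an infinite dimensional $\sigma$-closed subspace $Y$, then $|D|\geq\bb$.
\item[(ii)] If $X$ is reflexive of density $\kappa$, then $\kappa\geq\bb$ and $\kappa^{\aleph_0}=\max\{\kappa,\cc\}$.
\end{itemize}
\end{theorem}
\begin{proof}
Let $D$ and $Y$ be as in (i). A sequence in $Y$ on which every $z\in D$ is bounded must be bounded. Indeed, by (\ref{rec}), the asymptotic cone of its $\sigma$-closed convex hull lies in $Y$ and is annihilated by $D$, so it is $\{0\}$.

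(i) By Riesz's lemma, $Y\cap B_X$ contains a $\frac12$-separated sequence. Differences along a $\sigma$-convergent subsequence give $b_n\in Y$ with $\|b_n\|\geq\frac12$ and $b_n\xrightarrow{\sigma}0$. For $z\in D$, choose $h_z:\N\to\N$ such that $|\ip z{b_n}|\leq1/k$ for $n\geq h_z(k)$. If $|D|<\bb$, then one function $h$ eventually dominates all $h_z$. Every $z\in D$ is then bounded on the unbounded sequence $(kb_{h(k)})$, a contradiction.

(ii) The space $Z_\sigma$ separates points, so it is dense in $X^*$, which has density $\kappa$. Take a dense set $D\subseteq Z_\sigma$ with $|D|=\kappa$. By (i), $\kappa\geq\bb$.

Apply (F1) to $X^*$. The coordinate functionals of the injection span a dense subspace of $X$. So there is a set $P\subseteq X\setminus\{0\}$ with $|P|=\kappa$ such that $\supp z=\{e\in P:\ip ze\neq0\}$ is countable for all $z\in X^*$. Identify $P$ with the tree of finite sequences of ordinals below $\kappa$. This tree has $\kappa^{\aleph_0}$ branches, and any two of them have finite intersection. Hence a countable set has infinite intersection with at most $\cc$ branches. If $\kappa^{\aleph_0}>\max\{\kappa,\cc\}$, then some branch $(e_n)$ has finite intersection with $\supp z$ for every $z\in D$. Every $z\in D$ is then bounded on $(ne_n/\|e_n\|)$, a contradiction. The inequality $\kappa^{\aleph_0}\geq\max\{\kappa,\cc\}$ always holds.
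\end{proof}

\begin{remark}\label{models}
In infinite dimensions, Theorem \ref{lower}(i) excludes both model cases of \cite{FHS}. For the weak topology of a reflexive space, take $Y$ separable. For the weak$^*$ topology of the dual of a separable space, take $Y=X$. It also excludes every admissible topology on a separable space, because the Lindel\"of property gives a countable separating subset of $Z_\sigma$.
\end{remark}

Theorems \ref{main}, \ref{equiv} and \ref{lower} together give the following classification.

\begin{corollary}
Let $X$ be an infinite dimensional Banach space of density $\kappa$. Consider the statement that $(K_\sigma)$ can be deleted from Theorem \ref{source} for some admissible topology on $X$.
\begin{itemize}
\item[(i)] If $X$ is a Hilbert space and $\kappa\geq\cc$, it holds iff $\kappa^{\aleph_0}=\kappa$.
\item[(ii)] Assume $\bb=\cc$. Then (i) is true for every infinite $\kappa$. If $X$ is superreflexive and $\kappa\leq\cc$, the statement holds iff $\kappa=\cc$.
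\item[(iii)] For $X=\ell_2(\omega_1)$, it holds under the continuum hypothesis and fails under Martin's axiom with $\cc>\aleph_1$.
\end{itemize}
\end{corollary}

For example, the Hilbert spaces of dimensions $\cc$, $\cc^+$ and $2^\cc$ allow the deletion, while the larger one of dimension $\beth_\omega$ does not. We do not decide the range $\bb\leq\kappa<\cc$, which is empty when $\bb=\cc$. We also do not know whether Theorem \ref{main} extends to all reflexive spaces of density $\kappa=\kappa^{\aleph_0}$.

\section{Application in Optimization}

For a proper function $f:X\to\R\cup\{+\infty\}$, consider the problem
$$(MP)\quad\min f(x)\quad\mbox{over}\quad x\in X.$$
A feasible set is included by letting $f=+\infty$ outside it. In $\R^n$, the criterion below is due to Hadjisavvas, Lara and Mart\'inez-Legaz \cite{HLM}. Its extension in \cite[Theorem 3]{FHS} assumes a version $(K^m_\sigma)$ of $(K_\sigma)$.

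\begin{theorem}\label{min}
An admissible topology $\sigma$ has the ray property iff every proper quasi-convex $\sigma$-lsc function $f$ satisfies
$$f^{\sigma g}(u)>\inf f\ \mbox{ for all }u\neq0\iff\operatorname{argmin}f\mbox{ is nonempty and bounded}.$$
In particular, this criterion holds for the spaces and topologies of Theorem \ref{main}.
\end{theorem}
\begin{proof}
Let real numbers $\lambda_n$ decrease strictly to $\inf f$, and put $C_n=[f\leq\lambda_n]$. Then $\bigcap_nC_n=\operatorname{argmin}f$ and $\bigcap_n(C_n)^\infty_\sigma=\{u:f^{\sigma g}(u)\leq\inf f\}$. So the ray property implies the criterion, by Lemma \ref{chain}(iii). The converse follows from Lemma \ref{bad}.
\end{proof}

In the following two examples, $(X,\sigma)$ is as in Theorem \ref{main}. The first shows that $\sigma$-lower semicontinuity cannot be weakened to its sequential version, or to lower semicontinuity on balls.

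\begin{example}
By Remark \ref{models}, the weak topology of $X$ fails the ray property. Lemma \ref{bad} gives a bounded quasi-convex weakly lsc function $f$ without a minimizer. By Theorem \ref{main}(iii), $f$ is sequentially $\sigma$-lsc, its restriction to each ball is $\sigma$-lsc, and $f^{\sigma g}(u)=1>\inf f$ for $u\neq0$. In particular, even for this $\sigma$, the condition $(K^m_\sigma)$ cannot be deleted from \cite[Theorem 3]{FHS} in its full generality.
\end{example}

The second example shows that quasi-convexity cannot be omitted from Theorem \ref{min}.

\begin{example}
Let $(b_n)$ be normalized and weakly null. By the ray property and (\ref{rec}), some $z\in Z_\sigma$ is unbounded above on $(nb_n)$. Choose a subsequence $x_k=n_kb_{n_k}$ with $\ip z{x_k}\to+\infty$. Then every subset of $F=\{x_k:k\in\N\}$ is $\sigma$-closed. So the function defined by $f(x_k)=2^{-k}$ and $f=1$ outside $F$ is $\sigma$-lsc, and it has no minimizer.

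Suppose that $x_{k_i}/t_i\xrightarrow{\sigma}u$ with $t_i\to+\infty$. The convergence is weak, so $n_{k_i}/t_i$ is bounded. Along a subsequence, $k_i$ is constant or tends to infinity, and in both cases $u=0$. Hence $F^\infty_\sigma=\{0\}$, and $f^{\sigma g}(u)=1>\inf f$ for all $u\neq0$.
\end{example}

\end{document}
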